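# Smooth time-optimal velocity planning with a gear change is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum-time velocity planning along a given path is solved by bound tightening when only speed and acceleration are limited, even if the available acceleration depends on the speed. It is a convex problem when the acceleration limits are constant and the second derivative of the squared speed is bounded. We prove that the combination of the two features is NP-hard. A single gear change is enough, provided that the braking limit exceeds seven times the acceleration available just after the change. For suitable two-gear vehicles, including some with continuous traction laws, all vehicle data can be fixed, and the only input is a piecewise quadratic bound on the squared speed. For these vehicles, bounds with $O(n)$ pieces can produce $2^n$ local minimizers. When the smoothness bound is part of the input, hardness also holds for the true jerk. The reduction is from Partition and asks for polynomially many digits of the optimal time, so it does not exclude algorithms that are polynomial in the inverse of the tolerance.

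KEYWORDS: Velocity Planning, Minimum-Time Problems, Bound Tightening, Jerk Constraints, NP-hardness.

## 1 Introduction

The fast algorithms for velocity planning rest on an order property. Under speed and acceleration limits, one feasible profile is the largest at every point of the path, and it is found by tightening upper bounds (see, e.g., [4, 7]). Cabassi, Consolini and Locatelli [2] developed this technique for general monotone constraints, convex or not, and applied it to smooth profiles, where the second derivative $w''$ of the squared speed is bounded. The lower bound on $w''$, called the Negative Acceleration Rate (NAR) constraint, is monotone. The upper bound, the Positive Acceleration Rate (PAR) constraint, is not. They enforce it by placing a parabola at each critical point of the speed limit and running a local search over these parabolas. They leave open the convergence of this approach and its extension to further constraints.

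Later work has concentrated on the true jerk, which gives a nonconvex constraint. Pham and Pham [12] study the structure of the optimal profiles, and a sequential algorithm is given in [6]. Consolini and Locatelli [5] introduce a convex relaxation and conjecture that it is always exact. Chen and Ding [3] combine a local solver with a posteriori certificates of global optimality. These results suggest that the planning problem for a single vehicle may be tractable in general. Hardness is known when the route must also be chosen [1], but we know of no published hardness result for the fixed-path problem considered here.

In this paper we show that the extension to further constraints fails, unless P = NP, for one of the most common monotone constraints: a traction limit that drops at a gear change. The assumptions on the vehicle, in particular on the strength of its brakes, are listed in Theorem 2.1. The speed limit is the only datum that varies along the path.

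The proof works with the parabolas of [2]. By shaping the speed limit we add a prescribed convex cost to the slope of each parabola, and we make each slope a folded copy of the preceding one. The gear change contributes a single concave term. Two ideas are borrowed. The use of one concave direction to select among exponentially many candidates goes back to Pardalos and Vavasis [11]. The encoding of binary choices in one scalar by iterated tent maps is also well known (see, e.g., [10, 13]). For other hardness results on quadratic programs with sparse interactions, see [8]. What is new is the realization of these mechanisms by a speed limit alone.

Section 2 states the problem and the results. Section 3 derives them from a proposition about a normalized problem. That proposition is proved in Sections 4–6, which contain the analysis of a reference profile, the construction of the speed limit, and the final estimates.

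## 2 Description of the problem class

Let $w(s)$ be the squared speed at arc length $s$. We consider the problem

$$\min\ T(w)=\int_0^{s_f} w(s)^{-1/2}\,ds \tag{1a}$$

$$w(0)=w(s_f)=0,\qquad 0<w\le u\ \text{ on }(0,s_f), \tag{1b}$$

$$-B\le w'\le F(w), \tag{1c}$$

$$|w''|\le A_J\,\psi(w)\quad\text{a.e.}, \tag{1d}$$

where $w\in C^1[0,s_f]$ and $w'$ is locally Lipschitz in $(0,s_f)$. The data are as follows.

- The speed limit is $u=\min\{\bar v^2,A_N/|\kappa|\}$, where $\bar v$ is the top speed, $A_N$ bounds the normal acceleration, and $\kappa$ is the curvature. Every continuous $u$ with values in $(0,\bar v^2]$ comes from a planar $C^2$ path.
- The traction law $F:[0,\bar v^2]\to(0,\infty)$ is nonincreasing. The gear change occurs at $w_*\in(0,\bar v^2)$, and we set $A=F(w_*+)$.
- Either $\psi\equiv1$, which is the smoothness constraint of [2], or $\psi(w)=(w_*/w)^{1/2}$, which is a constant bound on the jerk $w''\sqrt w/2$.

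The model of [2] is the case $F\equiv B$, $\psi\equiv1$. The traction constraint belongs to the monotone class of [2]. Indeed, on a grid it reads $w_{i+1}\le g(w_i)$, where the flow map $g$ of $w'=F(w)$ is continuous and nondecreasing.

An instance consists of a continuous piecewise quadratic function $u$, with rational knots and coefficients written in binary, and an integer $m$ written in unary. The task is to compute the optimal value $T^*(u)$ within $2^{-m}$. NP-hardness refers to polynomial-time Turing reductions. Ours makes two calls.

**Theorem 2.1** *There is an absolute constant $\delta_0\in(0,1/100]$ with the following property. Fix $\bar v,F,B,w_*,\psi$, with $w_*$ and $A$ rational and $B>7A$. Then problem (1) is NP-hard in each of the following cases.*

*(i) We have $\psi\equiv1$, and $A_J$ is a fixed rational number such that $\delta=A^2/(A_Jw_*)$ satisfies $\delta\le\delta_0$ and $(1+49\delta)w_*\le\bar v^2$. Moreover, $F=A$ on $(w_*,(1+49\delta)w_*]$, and*

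$$F(w)\ge A+\frac{A_J}{A}(w_*-w)$$

*in a left neighborhood of $w_*$.*

*(ii) The function $\psi$ is either of the two above, and $A_J$ is part of the input. Moreover, $F(w_*-)>A$, and $F$ is Lipschitz on an open interval with left endpoint $w_*$.*

For example, case (i) covers the law $F=B$ for $w<w_*$, $F=A<B/7$ for $w\ge w_*$, with any sufficiently large fixed $A_J$. It also covers continuous piecewise linear laws with a sufficiently steep drop. In this case we obtain an unconditional statement as well.

**Corollary 2.1** *In case (i), for every $n\ge2$ there is a speed limit with $O(n)$ pieces for which (1) has at least $2^n$ local minimizers in the $C^1$ topology. They lie in different connected components of one sublevel set of $T$. In particular, no homeomorphic change of variables turns these instances into convex problems.*

For comparison, we record that the search space of [2] has no such minimizers when the gear change is absent. Consider the discretized problem (11) of [2], with step $h$ and bounds $u_i$. Let $\mathcal C$ be the set of indices at which $(u_i)$ violates the PAR constraint. For $x\in\mathbb R^{\mathcal C}$ set

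$$u_i(x)=\min\Big\{u_i,\ \min_{p\in\mathcal C}\big(u_p+x_p(i-p)+\tfrac12A_Jh^2(i-p)^2\big)\Big\}.$$

Let $V(x)$ be the optimal value with bounds $u_i(x)$ and without PAR constraints, with $V(x)=+\infty$ if that problem is infeasible.

**Observation 2.1** *The function $V$ is convex, and its minimum is the optimal value of problem (11) of [2].*

**Proof.** The constraints $w_i\le u_i(x)$ are linear inequalities in $(w,x)$, so $V$ is convex. A profile that satisfies the PAR constraints and lies below $u$ also lies below $u(x)$ for $x_p=(w_{p+1}-w_{p-1})/2$. Conversely, $u(x)$ satisfies the PAR constraints. By [2, Observation 6.1], the optimal profile under the acceleration and NAR constraints inherits them from its upper bound. □

## 3 Reduction to a normalized problem

The Partition problem asks whether given nonnegative integers $b_1,\dots,b_n$ admit signs $\sigma_i=\pm1$ with $\sum\sigma_ib_i=0$. It is NP-complete [9]. Assume $n\ge2$ and set

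$$M=1+\sum_ib_i,\qquad R=M4^n,\qquad a_i^-=M4^{n-i},\qquad a_i^+=a_i^-+b_i,$$

$$S^\pm=\Big\{\sum_i\sigma_ia_i^\pm:\ \sigma\in\{-1,1\}^n\Big\}.$$

Both sets consist of integers of absolute value less than $R$, and $a_i^\pm\ge\sum_{j>i}a_j^\pm$. They intersect if and only if the Partition instance is solvable. Indeed, $\sum\sigma_ia_i^-=\sum\sigma_i'a_i^+$ makes $\sum\sigma_i'b_i$ a multiple of $2M$, hence zero. The converse follows by taking $\sigma=\sigma'$.

On the central part of the path we substitute, up to a translation of $s$,

$$w(s)=w_*\big(1+\delta\,z(A_Js/A)\big),\qquad \delta=\frac{A^2}{A_Jw_*}. \tag{2}$$

Then $w'=Az'$ and $w''=A_Jz''$, and the gear change occurs at $z=0$. Let

$$f_\delta(z)=\frac2\delta\big(1-(1+\delta z)^{-1/2}\big),\qquad f_0(z)=z.$$

For $\delta\le1/100$ and $z\le49$ we have $f_\delta'(z)\ge1/2$. Given a reference profile $z_0$ on an interval $I$, the *gain* of $z$ is

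$$\Gamma_\delta(z)=\int_I\big(f_\delta(z)-f_\delta(z_0)\big).$$

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The first and last unit subintervals of $I$ are called the *end intervals*. A function $z\in C^{1,1}(I)$ with $1+\delta z>0$ is *admissible* if

$$|z''|\le1,\qquad z'\le1\ \text{ wherever }z>0.$$

For a fixed $\tau>0$, it is *regular* if, in addition, $z>-1$, $z=z_0$ on the end intervals, and

$$-7-\tau\le z'\le1+\min\{\tau,z_-\}.$$

**Proposition 3.1** *There is $\delta_0\in(0,1/100]$ such that, for each fixed rational $\delta\in[0,\delta_0]$ and fixed $\tau>0$, the following can be computed from $b_1,\dots,b_n$ in polynomial time: a rational $\gamma>0$, an interval $I$ of length $O(n)$, and continuous functions $z_0,U:I\to(-1,49)$, each with $O(n)$ rational quadratic pieces. They have the properties below, where $\xi(z)$ is a certain affine function of the value of $z$ at one point.*

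*(a) The profile $z_0$ is regular, and $U=z_0$ is constant on each end interval.*

*(b) If $z\le U$ is admissible and $\Gamma_\delta(z)\ge-3\gamma$, then $\xi(z)$ is within $1/3$ of both $S^+$ and $S^-$.*

*(c) For each $\xi\in S^+\cap S^-$ there is a regular $z\le U$ with $\Gamma_\delta(z)\ge-\gamma$ and $|\xi(z)-\xi|\le1/3$.*

The next lemma handles the start from rest.

**Lemma 3.1** *Let $A_J$ be bounded below by a positive constant. There is a constant $L$ such that, if $u$ equals a constant $\bar u$ on $[0,2L]$, then some profile $\bar w$ satisfies the constraints on $[0,2L]$, starts from rest, equals $\bar u$ on $[L,2L]$, and dominates every feasible $w$ on $[0,2L]$.*

**Proof.** Let $\hat F=F$ on $[0,\bar u)$ and $\hat F(\bar u)=0$. Define $\Phi\ge0$ by

$$\Phi(w)^2=\inf_{w\le r\le\bar u}\Big\{\hat F(r)^2+2A_J\int_w^r\psi\Big\}.$$

Since $\hat F$ is nonincreasing, for $w_1<w_2$ we have

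$$0\le\Phi(w_1)^2-\Phi(w_2)^2\le2A_J\int_{w_1}^{w_2}\psi.$$

Also, $\Phi\le \hat F$ and $\Phi(w)^2\ge\min\{F(\bar v^2)^2,\,2A_J\psi(\bar v^2)(\bar u-w)\}$. Hence the solution of $\bar w'=\Phi(\bar w)$, $\bar w(0)=0$, satisfies (1c)–(1d). It reaches $\bar u$ with zero slope, in finite time, over a length smaller than a constant $L$.

Suppose that a feasible $w$ has $w'>\Phi(w)$ at a point of $(0,L]$. Then, for some $r\in[w,\bar u]$,

$$w'^2>\hat F(r)^2+2A_J\int_w^r\psi .$$

By (1d), the quantity $w'^2+2A_J\int_0^w\psi$ does not decrease while $w$ increases. So the inequality persists until $w$ reaches $r$, which takes a length smaller than $L$. At that point $w'>\hat F(r)$, contradicting (1b) or (1c). Thus $w'\le\Phi(w)$ on $(0,L]$, and $w\le\bar w$ follows by separation of variables. □

The same lemma applies to the final stop, with $B$ in place of $F$.

**Proof of Theorem 2.1.** Choose $\tau>0$ with $(7+\tau)A\le B$. In case (i), also require the assumed lower bound on $F$ to hold on $[(1-\delta\tau)w_*,w_*)$, and apply Proposition 3.1 with the given $\delta$. In case (ii), require $(1+\tau)A\le F(w_*-)$, apply the proposition with parameter $0$, and choose $A_J$ afterwards.

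Transform $U$ and $z_0$ by (2) and extend each by constants over a length $2L$ on both sides. This gives two speed limits $u$ and $u_0$. Let $T_0$ be the time of the profile formed by $z_0$ and the two profiles of Lemma 3.1. Every feasible $w$ of either instance satisfies

$$T(w)\ge T_0-c\,\Gamma_\delta(z),\qquad c=\frac{A\delta}{2A_J\sqrt{w_*}}, \tag{3}$$

with equality if $w$ uses those two profiles. In particular, $T^*(u_0)\ge T_0$.

In case (i), feasible profiles give admissible functions, and regular functions below the speed limit give feasible profiles. Hence $T^*(u_0)=T_0$, and Proposition 3.1 yields

$$T^*(u)-T^*(u_0)\ \begin{cases}\le c\gamma&\text{if }S^+\cap S^-\neq\emptyset,\\ \ge3c\gamma&\text{otherwise.}\end{cases} \tag{4}$$

In case (ii) we show that (4) holds up to errors $c\cdot O(\delta)$, where $O(\cdot)$ hides a polynomial in $n$. Let $z\le49$ be regular. Let $\chi:I\to[0,1]$ be a smooth cutoff that vanishes near the endpoints and equals $1$ outside the end intervals. For a large constant $C$ and small $\delta$, the function $z-C\delta\chi(z+1)$ lies below $z$ and satisfies (1c)–(1d) after the substitution (2). This is because $F\ge A(1-O(\delta))$ and $\psi\ge1-O(\delta)$ on its range, with constants independent of $n$, while $F\ge(1+\tau)A$ below $w_*$. Its gain is $\Gamma_0(z)+O(\delta)$.

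Conversely, let $z$ come from a feasible profile with $\Gamma_\delta(z)\ge-1$. Since $f_\delta(z)\le z\le49$ and $z'$ is bounded by (1c), we have $z=O(1)$, and so $\psi=1+O(\delta)$. For a suitable $t=O(\delta)$, the function $z-t(z-\min z)\le z$ is admissible, and its gain $\Gamma_0$ equals $\Gamma_\delta(z)+O(\delta)$. This proves the claim. We now choose $A_J$, of polynomial bit size, so that the errors are below $c\gamma/4$.

In both cases $\log(1/(c\gamma))$ is polynomially bounded. So polynomially many digits of $T^*(u)$ and $T^*(u_0)$ decide Partition. □

**Proof of Corollary 2.1.** Take all $b_i=0$, so that $S^+=S^-$ has $2^n$ elements. Let $\Sigma$ be the set of feasible profiles with $T\le T_0+2c\gamma$.

This set is compact in $C^1$ by the Arzelà–Ascoli theorem and Fatou's lemma. A limit has no interior zero, since such a zero would make its time infinite. It satisfies (1c) wherever $F$ is continuous at $w(s)$, and hence everywhere, because $w'$ is continuous and $F$ is nonincreasing.

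By (3) and Proposition 3.1(b), $\Sigma$ splits into $2^n$ disjoint compact parts according to the point of $S^+$ nearest to $\xi(z)$. Each part is nonempty by Proposition 3.1(c). A minimizer of $T$ on a part is a local minimizer of (1), because a nearby feasible profile with smaller time would belong to the same part. □

## 4 The reference profile and its parabolas

From now on $s$ denotes the normalized position, and we write $\Gamma=\Gamma_\delta$. The notation $O(\cdot)$ hides a factor $R^C$, where $C$ does not depend on the Partition instance.

A *convex arc* has second derivative $1$ and a *concave arc* has second derivative $-1$. Each is specified by its initial and final slopes. Let $N=n+1$. The profile $z_0$ is the $C^1$ function formed, from left to right, by:

1. a flat piece of length $2$, and a concave arc from slope $0$ to $-1/2$;
2. convex arcs $K_{-N},\dots,K_{-1}$ from $-1/2$ to $1/2$, separated by concave arcs from $1/2$ to $-1/2$;
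3. a concave arc from $1/2$ to $-7$;
4. the convex arc $z_0=s+s^2/2$ on $K_0=[-8,0]$;
5. the straight piece $z_0=s$ on $[0,3]$, and a concave arc from $1$ to $-1/2$;
6. convex arcs $K_1,\dots,K_N$, with separating concave arcs, as in item 2;
7. a concave arc from $1/2$ to $0$, and a flat piece of length $2$.

We have $-1/2\le z_0\le97/2$ and $-7\le z_0'\le1$, so $z_0$ is regular. Let $P_k$ be the parabola that agrees with $z_0$ on $K_k$.

The reference profile reaches slope $1$ exactly at the gear change. A slightly lower parabola reaches that slope below the gear change and can briefly exceed it. The next lemma measures the benefit.

**Lemma 4.1** *Let $P(s)=s+e_0+(s-s_0)^2/2$, with $|s_0|,|e_0|<1$, and let $d=-s_0-e_0$.*

*(a) If $z\le P$ is admissible, then $z(s)\le s+e_0+d^2/4$ for all $s\ge s_0$.*

*(b) If $d>0$, let $t>0$ solve $t+t^2/4=d$. There is a $C^{1,1}$ function with $|z''|\le1$ and $z'\le1+\min\{t,z_-\}$ that equals $P$ for $s\le s_0+t/2$ and equals $s+e_0+t^2/4$ for $s\ge s_0+t$.*

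**Proof.** (a) Let $g(s)=z(s)-s$, and let $s_1$ be the first maximizer of $g$ on $I\cap[s_0,\infty)$. We may assume $g(s_1)>e_0$, so that $s_1>s_0$. Then $z(s_1)\le0$, since otherwise $g$ would be nonincreasing just before $s_1$. Hence $s_1<-e_0$. In particular $s_1$ is interior, $g'(s_1)=0$, and $s_1-s_0<d$. At the midpoint of $[s_0,s_1]$, the inequalities $g''\ge-1$ and $z\le P$ give

$$g(s_1)-\frac{(s_1-s_0)^2}{8}\le e_0+\frac{(s_1-s_0)^2}{8}.$$

(b) Join the two prescribed pieces by a concave arc. At $s_1=s_0+t$ the function has value $0$ and slope $1$. On $[s_0,s_1]$ its slope lies between $1$ and $1+s_1-s$, and therefore $z\le s-s_1$ there. □

Given small affine functions $\ell_k$ and a small number $e$, we define a perturbed profile $Z$. Replace each $P_k$ by $P_k+\ell_k$ and the straight piece by $s+e$. Keep the levels of the flat pieces. Replace every concave arc by the concave arc tangent to its two new neighbors. The passage from $P_0+\ell_0$ to $s+e$ is made at $s=0$, where $Z$ may jump.

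The tangency points depend analytically on the parameters, as the formulas below show. Hence $\Gamma(Z)$ is analytic in the parameters and in $\delta$. To first order, $Z-z_0$ equals $\ell_k$ on $K_k$, $e$ on the straight piece and $0$ on the flat pieces. On each concave arc it is the affine interpolant of the values at the two ends.

Consequently, for $e=\ell_0(0)$, the first variation of $\Gamma(Z)$ integrates each $\ell_k$ against a positive measure on $K_k$. This measure consists of a positive density and two endpoint masses. Let $\nu_k>0$ be its total mass and $p_k$ its barycenter, which is interior to $K_k$. The first variation is then $\sum_k\nu_k\ell_k(p_k)$. The points $p_k$ will be the critical points of the speed limit. We write

$$\ell_k(s)=x_k(s-p_k)-\omega_k. \tag{5}$$

The parabola $P_0+\ell_0$ has the form used in Lemma 4.1, with

$$s_0=-x_0,\qquad e_0=\ell_0(0)-\frac{x_0^2}{2},\qquad d=(1+p_0)x_0+\omega_0+\frac{x_0^2}{2}. \tag{6}$$

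**Lemma 4.2** *There is $\delta_0>0$ such that the following holds for each fixed rational $\delta\in[0,\delta_0]$. Let $\zeta$ be small, $x_k=O(\zeta)$, $\omega_k=O(\zeta^2)$, and $e=e_0+d^2/4+O(\zeta^3)$. Then*

$$\Gamma(Z)=-\sum_k\nu_k\omega_k-H(x)+O(\zeta^3), \tag{7}$$

$$H(x)=\sum_{k=-N}^N D_kx_k^2+2\sum_{\pm}\sum_{k=1}^N\beta_k^\pm\,x_{\pm(k-1)}x_{\pm k},$$

*where all $\beta_k^\pm>0$, $D_0<0$, and $p_0<-1$. The numbers $\nu_k,D_k,\beta_k^\pm$ and the positions of the $p_k$ within their arcs belong to a finite set independent of $n$. They can be computed in time polynomial in the number of digits.*

**Proof.** Each concave arc depends only on its two neighbors, so Taylor expansion gives (7). Only finitely many configurations of neighboring arcs occur. The coefficients are obtained from algebraic boundary terms and from integrals, over rational intervals, of polynomials times half-integer powers of $1+\delta z_0$. These integrals are elementary, which gives the last assertion. By continuity, it remains to check the strict inequalities for $\delta=0$, where $\Gamma$ is a difference of areas.

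*A concave arc between two parabolas.* Let the arc between $K_k$ and $K_{k+1}$ have length $\Lambda$ and midpoint $\mu$. Then $P_k-P_{k+1}=2\Lambda(s-\mu)$. The area under the profile is the area under the minimum of the two parabolas, less $\Lambda^3/12$. The perturbation changes the length to $\Lambda+(x_k-x_{k+1})/2$. Hence this arc contributes to $H$ the term

$$\frac{\big((\mu-p_k)x_k+(p_{k+1}-\mu)x_{k+1}\big)^2}{4\Lambda}+\frac{\Lambda(x_k-x_{k+1})^2}{16}. \tag{8}$$

Both $\mu-p_k$ and $p_{k+1}-\mu$ exceed $\Lambda/2$, so the mixed coefficient is positive.

*The concave arc after the straight piece.* Here $s-P_1(s)=9/4-(s-6)^2/2$. Put $\Delta=e-\ell_1(6)$. The perturbed difference between the line and the parabola has its maximum at $6-x_1$, with value

$$\Lambda^2=9/4+\Delta+x_1^2/2.$$

The tangent concave arc occupies $[6-x_1-2\Lambda,\ 6-x_1-\Lambda]$. The area is the one obtained by switching from the line to the parabola at $6-x_1$, less $\Lambda^3$. Its derivative with respect to $e$ is $6-9/4=15/4$, and its quadratic part is

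$$-\Big(x_1\Delta+\frac98x_1^2+\frac14\Delta^2\Big). \tag{9}$$

The arcs next to the flat pieces are treated in the same way and contribute only to $D_{\pm N}$.

*The central coefficients.* The concave arc before $K_0$ has length $15/2$. So the first variation in $\ell_0$ is

$$\frac{15}{4}\ell_0(-8)+\int_{-8}^0\ell_0+\frac{15}{4}\ell_0(0),$$

and $p_0=-4$. To first order, $\Delta=4x_0-(6-p_1)x_1$. By (9),

$$2\beta_1^+=4-2(6-p_1)>0,$$

since $p_1>9/2$. By (6), the second-order part of $e-\ell_0(0)$ is $(9/4-1/2)x_0^2$. We add its contribution to those of (8), with $\Lambda=15/2$ and $p_0-\mu=31/4$, and of (9):

$$D_0=\frac{961}{480}+\frac{15}{32}+4-\frac{15}{4}\cdot\frac74=-\frac{11}{120}<0.$$

This completes the proof. □

## 5 Encoding Partition in the speed limit

Let $\varepsilon=R^{-C'}$, with $C'$ a sufficiently large integer constant. We first define a function $E(x)$ that encodes the Partition instance. We then shape the speed limit so that the right-hand side of (7) becomes $-E(x)$, up to the error term.

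### 5.1 Two folding chains

Choose an integer constant $Q\ge1$ such that $Q-3\beta^2/Q-D\ge1$ for all the values $\beta$ of the $\beta_k^\pm$ and $D$ of the $D_k$. Fix a rational constant $\rho\in(0,1]$ smaller than all the numbers $\beta_k^\pm/Q$. Put

$$\xi=R+\varepsilon^{-5}x_0,\qquad \gamma=\frac{\varepsilon^{10}\rho^{2N}}{64(N+1)}.$$

The following definitions are made separately for each sign $\pm$, which we omit from the superscripts. Let $y_k=\pm x_{\pm k}$, for $0\le k\le N$, be the slopes measured away from the center. Set

$$\rho_k=\beta_k/Q,\qquad \eta_k=\varepsilon^5\rho_1\cdots\rho_k,\qquad c_1=\pm R\eta_1,\qquad c_k=a_{k-1}\eta_k\quad(2\le k\le N).$$

Define

$$E^\pm=Q(y_1+\rho_1y_0+c_1)^2+Q\sum_{k=2}^N\Big[(y_k+\rho_ky_{k-1}+c_k)^2-4\rho_k^2(y_{k-1})_+^2\Big]+y_N^2,$$

$$v_k=(\rho_ky_{k-1}-y_k-c_k)_+\qquad(2\le k\le N),$$

and let $E=E^++E^-$.

**Lemma 5.1** *If $x=O(\varepsilon^4)$, then*

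$$E^\pm\ge64\gamma\,\operatorname{dist}(\xi,S^\pm)^2-O(\varepsilon^4)\sum_kv_k. \tag{10}$$

*For each $\xi\in S^+\cap S^-$ there is $x=O(\varepsilon^5)$ with $x_0=\varepsilon^5(\xi-R)$, $E(x)=0$, and all $v_k=0$ on both sides.*

**Proof.** Put $\xi_k=y_k/\eta_k$ and define the residuals

$$r_1=\xi_1\pm\xi,\qquad r_k=\xi_k-|\xi_{k-1}|+a_{k-1}\quad(2\le k\le N),\qquad r_{N+1}=\xi_N.$$

The first and last terms of $E^\pm$ are $Q\eta_1^2r_1^2$ and $\eta_N^2r_{N+1}^2$. The $k$-th bracket equals

$$\eta_k^2r_k^2+4\rho_k(y_{k-1})_+\,\eta_kr_k,$$

and $\eta_kr_k\ge-v_k$ when $y_{k-1}>0$. Therefore

$$E^\pm\ge\varepsilon^{10}\rho^{2N}\sum_kr_k^2-O(\varepsilon^4)\sum_kv_k.$$

Unrolling the definitions expresses $\xi$ as a signed sum of the $a_i$ plus a signed sum of the $r_k$. So $\operatorname{dist}(\xi,S^\pm)\le\sum|r_k|$, and (10) follows from the Cauchy–Schwarz inequality.

For the second assertion, define $\xi_1,\dots,\xi_N$ by $r_1=\dots=r_N=0$. Then all $v_k=0$. Since $a_k\ge\sum_{j>k}a_j$, induction shows that $\xi_k$ is a signed sum of $a_k,\dots,a_n$. In particular $\xi_N=0$, and so $E^\pm=0$. □

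### 5.2 The speed limit

The mixed terms of $E$ and $H$ coincide, because $Q\rho_k=\beta_k$. Hence

$$E(x)-H(x)=\sum_k\nu_k\theta_k(x_k), \tag{11}$$

where the constant term is included in $\theta_0$. Each $\theta_k$ is $C^1$ and is quadratic on both half-lines, with $\theta_k(0)=O(\varepsilon^{10})$ and $\theta_k'(0)=O(\varepsilon^5)$.

The second derivative of each $\theta_k$ lies between two positive constants. For $k\ne0$ this follows from the choice of $Q$. For $k=0$ it follows from $\nu_0\theta_0''/2\ge-D_0>0$. This is the step that needs the gear change.

The conjugate function $\theta_k^*(t)=\max_x\{tx-\theta_k(x)\}$ is therefore also $C^1$ and strongly convex, with two quadratic pieces. It is $O(\varepsilon^6)$ for $|t|\le\varepsilon^3$. Its derivative at $\pm\varepsilon^3$ has sign $\pm$ and absolute value at least a positive constant times $\varepsilon^3$.

Next, consider the concave arc between $K_{\pm(k-1)}$ and $K_{\pm k}$, for $2\le k\le N$. To first order, $Z-z_0$ is affine on this arc. It equals a positive multiple of $y_{k-1}$ at one end and a negative multiple of $y_k$ at the other. So there are an interior point $q_k$ and a constant $\lambda_k>0$ such that, under the hypotheses of Lemma 4.2,

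$$Z(q_k)-z_0(q_k)=\lambda_k(\rho_ky_{k-1}-y_k)+O(\zeta^2). \tag{12}$$

Let $Y$ be the continuous function equal to $\varepsilon^4/2$ except in the following disjoint regions.

- For $|s-p_k|\le\varepsilon^3$, set $Y(s)=\theta_k^*(s-p_k)$. On the two adjacent intervals of length $\varepsilon^3$, let $Y$ be affine.
- At each $q_k$, on both sides of the center, set $Y(q_k)=\lambda_kc_k+\varepsilon^7$. On the two adjacent intervals of length $\varepsilon^4$, let $Y$ be affine.
- On each flat piece, and on the adjacent interval of length $\varepsilon^2$, let $z_0+Y$ equal the level of that flat piece.

Then $|Y|\le\varepsilon^4/2$, and $z_0+Y$ has $O(n)$ quadratic pieces. By Lemma 4.2, its knots and coefficients can be computed to polynomially many digits in polynomial time. Rounding the knots, the values at the knots and the second derivatives gives a continuous function $U$ with rational quadratic pieces such that

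$$|U-z_0-Y|\le\varepsilon^{12},\qquad U=z_0\ \text{ on the flat pieces.} \tag{13}$$

Finally, we set

$$\xi(z)=R+\varepsilon^{-5}(z-z_0)(p_0+1).$$

## 6 Proof of Proposition 3.1

Property (a) and the complexity of the construction have already been established.

**Proof of (b).** Let $z\le U$ be admissible with $\Gamma(z)\ge-3\gamma$. Since $\Gamma(U)=O(\varepsilon^4)$ and $f_\delta'\ge1/2$, we have $\int(U-z)=O(\varepsilon^4)$. Thus

$$\int_I|z-z_0|=O(\varepsilon^4). \tag{14}$$

Together with $|z''|\le1$, this makes $z$ uniformly close to $z_0$. We subtract $\varepsilon^{12}$ from $z$, which preserves admissibility and changes $\Gamma$ by $O(\varepsilon^{12})$ and $\xi(z)$ by $\varepsilon^7$. By (13), we now have $z\le z_0+Y$.

We first find a parabola above $z$ at each critical point. The function $z-P_k$ is concave on all of $I$, and it equals $z-z_0$ on $K_k$. On a compact subinterval of the interior of its domain, a concave function and its derivative are bounded by a constant times its $L^1$ norm. So (14) gives $(z-P_k)'=O(\varepsilon^4)$ near $p_k$. By the intermediate value theorem, there is $|t|\le\varepsilon^3$ with

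$$(z-P_k)'(p_k+t)=(\theta_k^*)'(t)=:x_k=O(\varepsilon^4).$$

By concavity and the speed limit at $p_k+t$, for every $s\in I$,

$$z(s)-P_k(s)\le\theta_k^*(t)+x_k(s-p_k-t)=x_k(s-p_k)-\theta_k(x_k).$$

Form $Z$ from (5) with these $x_k$, with $\omega_k=\theta_k(x_k)=O(\varepsilon^8)$, and with $e=e_0+d^2/4$. By (7) and (11),

$$\Gamma(Z)=-E(x)+O(\varepsilon^{12}). \tag{15}$$

Next we compare $z$ with $Z$, piece by piece.

- On the convex arcs of $Z$, the inequality $z\le Z$ has just been proved.
- On the flat pieces of $Z$, it follows from the speed limit, since the tangency points have moved by only $O(\varepsilon^4)$.
- On the straight piece, it follows from Lemma 4.1(a), except possibly on $[0,s_0]$. That interval has length $O(\varepsilon^4)$, and $z\le Z+O(\varepsilon^8)$ on it.
- On each concave arc of $Z$, the function $Z-z$ is concave and is nonnegative at both ends. Hence it is nonnegative throughout.

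By (12) and the speed limit at $q_k$, we have $(Z-z)(q_k)\ge(\lambda_kv_k-2\varepsilon^7)_+$. The arc containing $q_k$ has length at least $1/2$. By concavity, the integral of $Z-z$ over that arc is at least a quarter of its value at $q_k$. Using $f_\delta'\ge1/2$ and (15), we obtain

$$E(x)+\frac18\sum_{\pm,k}(\lambda_kv_k-2\varepsilon^7)_++\frac12\int_{-7}^0(Z-z)\le3\gamma+O(\varepsilon^{12}).$$

For small $\varepsilon$ and every $v\ge0$,

$$\tfrac18(\lambda_kv-2\varepsilon^7)_+-O(\varepsilon^4)v\ge-O(\varepsilon^{11}).$$

So (10) gives

$$64\gamma\sum_\pm\operatorname{dist}(\xi,S^\pm)^2+\frac12\int_{-7}^0(Z-z)\le3\gamma+O(\varepsilon^{11})\le4\gamma.$$

Hence $\xi=R+\varepsilon^{-5}x_0$ is within $1/4$ of both sets.

On $[-7,0]$, the function $Z-z$ is convex and nonnegative, with integral $O(\varepsilon^{10})$. It is therefore $O(\varepsilon^{10})$ at the interior point $p_0+1$. It follows that $(z-z_0)(p_0+1)=x_0+O(\varepsilon^8)$, and so $\xi(z)=\xi+O(\varepsilon^3)$. This proves (b).

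**Proof of (c).** Let $\xi\in S^+\cap S^-$. Take $x=O(\varepsilon^5)$ from Lemma 5.1, and put $\omega_k=\theta_k(x_k)=O(\varepsilon^{10})$. Since $x_0\le-\varepsilon^5$ and $p_0<-1$, equation (6) gives $d>0$.

Let $t$ be as in Lemma 4.1(b). Form $Z$ with

$$e=e_0+t^2/4=e_0+d^2/4+O(\varepsilon^{15}).$$

Obtain $z$ from $Z$ by using the junction of Lemma 4.1(b) near $s=0$. This changes $Z$ by $O(\varepsilon^{10})$ on an interval of length $O(\varepsilon^5)$. Both $z-z_0$ and its derivative are $O(\varepsilon^5)$. The slope of $z$ exceeds $1$ only in the junction, so $z$ is regular. By (7) and (11),

$$\Gamma(z)=-E(x)+O(\varepsilon^{15})=O(\varepsilon^{15}).$$

We now check that $z-z_0\le Y$.

- For $|s-p_k|\le\varepsilon^3$, this is Fenchel's inequality $x_k(s-p_k)-\theta_k(x_k)\le\theta_k^*(s-p_k)$. On the adjacent intervals both sides are affine, and the inequality holds at their endpoints.
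- At $q_k$, it follows from (12) and $v_k=0$, since the error $O(\varepsilon^{10})$ is smaller than $\varepsilon^7$. On the adjacent intervals, $Y$ grows away from $q_k$ with slope close to $1/2$, while $(z-z_0)'=O(\varepsilon^5)$.
- On and near each flat piece, $z$ does not exceed the level of that piece.
- Elsewhere, $z-z_0=O(\varepsilon^5)$ is smaller than $Y=\varepsilon^4/2$.

Finally, subtract $\varepsilon^{12}\chi$ from $z$, where $\chi:I\to[0,1]$ is a smooth cutoff that vanishes on the end intervals and equals $1$ at distance at least $3/2$ from the endpoints of $I$. The result is regular, and it lies below $U$ by (13). Its gain is $O(\varepsilon^{12})$, hence at least $-\gamma$, and $\xi(z)=\xi+O(\varepsilon^5)$. This proves (c). □

## 7 Conclusions and future work

Bound tightening handles a speed-dependent traction law, and the search over parabolas is a convex problem when the acceleration limits are constant. Under the assumptions of Theorem 2.1, the two features together admit no algorithm polynomial in the input size and in the number of digits, unless P = NP. The vehicle data do not vary along the path. The Partition instance is carried entirely by the speed limit, and the nonconvexity enters through the single coefficient $D_0$.

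The result has several limits. The gap in (4) is exponentially small, so good approximations may still be easy to compute. We do not know the best constant in the condition $B>7A$, or whether hardness persists for piecewise constant speed limits. We also make no claim about the true jerk with a constant traction limit.

## References

[1] S. Ardizzoni, L. Consolini, M. Laurini, and M. Locatelli. Shortest path with acceleration constraints: complexity and approximation algorithms. *Computational Optimization and Applications*, 83, 2022.

[2] F. Cabassi, L. Consolini, and M. Locatelli. Time-optimal velocity planning by a bound-tightening technique. *Computational Optimization and Applications*, 70(1):61–90, 2018.

[3] Y. Chen and Y. Ding. Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150, 2026.

[4] L. Consolini, M. Laurini, M. Locatelli, and A. Minari. A solution of the minimum-time velocity planning problem based on lattice theory. arXiv:1809.01959, 2018.

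[5] L. Consolini and M. Locatelli. Is time-optimal speed planning under jerk constraints a convex problem? *Automatica*, 169:111864, 2024.

[6] L. Consolini, M. Locatelli, and A. Minari. A sequential algorithm for jerk limited speed planning. *IEEE Transactions on Automation Science and Engineering*, 2021. doi:10.1109/TASE.2021.3111758.

[7] L. Consolini, M. Locatelli, A. Minari, and A. Piazzi. An optimal complexity algorithm for minimum-time velocity planning. *Systems & Control Letters*, 103:50–57, 2017.

[8] A. Del Pia and A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] X. Li, K. Liu, and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.

[11] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

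[12] H. Pham and Q.-C. Pham. On the structure of the time-optimal path parameterization problem with third-order constraints. arXiv:1609.05307, 2016.

[13] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, 2016.
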